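\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[centering,textwidth=15cm,textheight=22cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Mcut}{\textup{\textsc{MultC}}}
\newcommand{\MinMcut}{\textup{\textsc{MultiCut}}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\COR}{COR}

\title{On the Extension Complexity of the Multicut Dominant in Minor-Closed Graph Classes}
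\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a graph $G$ on $n$ nodes and a set $S$ of $k$ terminal pairs, the multicut dominant $\Mcut(G,S)$ is the polyhedron underlying the minimum multicut problem. We classify all minor-closed graph classes by the worst-case extension complexity of this polyhedron for fixed $k\geq 3$. It is $O(n)$ if the class excludes a planar graph. It is $n^{\Theta(\sqrt k)}$ if the class contains all planar graphs but excludes a $2$-apex graph, i.e., a graph that can be made planar by deleting at most two nodes. In all other cases it is $2^{\Omega(\sqrt n)}$, which is tight for proper classes. These bounds need no complexity assumption.

Our formulations can be constructed efficiently. Hence, for fixed $k$, weighted minimum multicut and separation over the dominant are solvable in polynomial time on every minor-closed class that excludes a $2$-apex graph. This covers apex graphs and $K_6$-minor-free graphs. On every other minor-closed class, minimum multicut with three pairs and binary encoded weights is NP-hard.
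\end{abstract}

\section{Introduction}

Cut problems are a classical test of whether efficient algorithms and small linear descriptions go together. Let $G=(V,E)$ be a graph on $n$ nodes and let $S\subseteq\binom V2$ be a set of $k$ terminal pairs. A \emph{multicut} is an edge set whose removal disconnects every pair in $S$, and \MinMcut{} is the problem of finding a multicut of minimum weight for given non-negative edge weights. It is solvable in polynomial time for $k\le2$ \cite{Hu} and NP-hard for $k=3$ \cite{DJPSY}. On planar graphs it can be solved in time $k^{O(k)}n^{O(\sqrt k)}$ \cite{CdV}.

The associated polyhedron is the \emph{multicut dominant}
\[
\Mcut(G,S)=\conv\{x^\delta:\delta\text{ is a multicut}\}+\R^E_{\ge0},
\]
where $x^\delta$ is the incidence vector of $\delta$. For $k=1$ it is described by edge and path inequalities, see \cite{SW}. By Hu's two-commodity theorem \cite{Hu} the same holds for $k=2$. Chimani, Juhnke-Kubitzke, and Nover \cite{CJN} studied the general case. They found facets supported on stars, trees, and cycles, all of which need at least three pairs, and asked about separation on graphs other than trees. They also showed that deleting an edge corresponds to a projection of the dominant and contracting an edge to a face. This suggests asking for which minor-closed classes the whole dominant has a small description.

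\paragraph{Our Contribution.}
We answer this question for descriptions that may use additional variables. A graph is \emph{$j$-apex} if it can be made planar by deleting at most $j$ nodes. For a graph class $\cG$, let $\xc_\cG(n,k)$ be the largest extension complexity of $\Mcut(G,S)$ over all $G\in\cG$ with at most $n$ nodes and all $S$ with $|S|\le k$.

\begin{thm}\label{thm:main}
Let $\cG$ be a minor-closed class of graphs and let $k\ge3$ be fixed.
\begin{enumerate}[(i)]
\item If $\cG$ excludes a planar graph, then $\xc_\cG(n,k)=O(n)$.
\item If $\cG$ contains all planar graphs and excludes a $2$-apex graph, then
\[
n^{\alpha\sqrt k}\le \xc_\cG(n,k)\le n^{\beta\sqrt k}
\]
for all sufficiently large $n$. Here $\alpha>0$ is an absolute constant and $\beta$ depends only on $\cG$.
\item If $\cG$ contains all $2$-apex graphs, then $\xc_\cG(n,k)\ge2^{\Omega(\sqrt n)}$. If in addition $\cG$ is not the class of all graphs, then $\xc_\cG(n,k)=2^{\Theta(\sqrt n)}$.
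\end{enumerate}
\end{thm}

For example, the $K_r$-minor-free graphs fall under (i) for $r\le4$, under (ii) for $r\in\{5,6\}$, and under (iii) for $r\ge7$. The border between (ii) and (iii) is also the border of tractability.

\begin{thm}\label{thm:algo}
Let $\cG$ be a minor-closed class of graphs.
\begin{enumerate}[(i)]
\item If $\cG$ excludes a $2$-apex graph, then \MinMcut{} and the separation problem for $\Mcut(G,S)$ can be solved for $G\in\cG$ and $|S|\le k$ in time $k^{O(k)}n^{O(\sqrt k)}$ times a polynomial in the encoding length of the input.
\item Otherwise, \MinMcut{} with three pairs and binary encoded weights is NP-hard on $\cG$.
\end{enumerate}
\end{thm}

Sections~\ref{sec:prelim} and~\ref{sec:basic} collect tools. The main difficulty for the upper bound is an apex node with neighbors all over a surface. In Section~\ref{sec:round} we handle it by a rounding theorem that holds in arbitrary graphs. In Section~\ref{sec:piece} we use this theorem to obtain formulations for almost embedded graphs, and in Section~\ref{sec:glue} we glue these along clique-sums. Sections~\ref{sec:planar} and~\ref{sec:two} contain the lower bounds.

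\paragraph{Related Work.}
Algorithms for planar graphs with few terminals are due to Dahlhaus et al.\ \cite{DJPSY} and Klein and Marx \cite{KM} for multiway cut, and to Colin de Verdi\`ere \cite{CdV} for \MinMcut{}, also on surfaces. Lower bounds under the exponential time hypothesis appear in \cite{Marx,CCMM}. Later work treats restricted demand patterns \cite{FHLM}, planar graphs with few extra edges \cite{HM}, and terminals on few faces \cite{PvL}. For graphs excluding an arbitrary minor, the algorithms of \cite{BLLSX} are subexponential in the number of deleted edges. We are not aware of an earlier polynomial-size formulation for three pairs, even for planar graphs. On the polyhedral side, the closest result is that of Aboulker et al.\ \cite{AFHMS}, who determined the extension complexity of correlation polytopes in minor-closed classes.

We build on several known ideas. Describing cuts on surfaces by homology is taken from \cite{CEN}, and bounding the treewidth of the dual of a multicut by a domination argument from \cite{FHLM}. Moving node weights onto edges goes back to Park and Phillips \cite{PP}, and isolating cuts to \cite{DJPSY}. Section~\ref{sec:planar} uses a gadget of Marx \cite{Marx}. The path in Section~\ref{sec:two} is an unrolled version of the six-cycle in the hardness gadget of \cite{DJPSY}.

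\section{Preliminaries}\label{sec:prelim}

Graphs are undirected. Graphs in $\cG$ are simple, while auxiliary graphs may have parallel edges. We write $[m]=\{1,\dots,m\}$, and $\delta(U)$ for the set of edges with exactly one end in a node set $U$. A statement in square brackets has value $1$ if it is true and $0$ otherwise.

\paragraph{Extended Formulations.}
A \emph{formulation} of a polyhedron is a linear system whose solution set is mapped onto the polyhedron by an affine map. Its \emph{size} is its number of inequalities, and the \emph{extension complexity} $\xc$ is the minimum size of a formulation. It does not increase when passing to a face or an affine image. The \emph{correlation polytope} $\COR(H)$ of a graph $H$ is the convex hull of all $y\in\{0,1\}^{V(H)\cup E(H)}$ with $y_{uv}=y_uy_v$ for $uv\in E(H)$.

\begin{prop}[\cite{KW,AFHMS}]\label{prop:cor}
We have $\xc(\COR(K_{h,h}))\ge1.5^h$. If $H$ is the $h\times h$ grid, then $\xc(\COR(H))\ge2^{\Omega(h)}$.
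\end{prop}

\paragraph{Graph Structure.}
A \emph{vortex} is a graph with distinct \emph{boundary nodes} $b_1,\dots,b_m$ and a path decomposition $B_1,\dots,B_m$ such that $b_i\in B_i$. Its \emph{depth} is $\max_i|B_i|$. A graph is \emph{almost embedded} in a surface $\Sigma$ if it is the union of a graph $P_0$ embedded in $\Sigma$ and pairwise disjoint vortices, as follows. Each vortex meets $P_0$ exactly in its boundary nodes. These lie in order on the boundary of a closed disk that is otherwise disjoint from $P_0$, and the disks are pairwise disjoint.

The next statement is \cite[Theorem~12]{DT}, together with the algorithmic remark following it, specialized to $2$-apex graphs.

\begin{prop}[Dvo\v r\'ak and Thomas]\label{prop:structure}
For every $2$-apex graph $H$ there is a constant $c_H$ such that every $H$-minor-free graph is a clique-sum of graphs, called \emph{pieces}, of the following kind. A piece $P$ has a set $A$ of at most $c_H$ \emph{apices} such that
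\begin{enumerate}[(a)]
\item $P-A$ is almost embedded in a surface of Euler genus at most $c_H$, with at most $c_H$ vortices of depth at most $c_H$;
\item every triangle of the embedded part $P_0$ bounds a face that is a disk;
\item at most one apex is \emph{major}, i.e., has a neighbor outside $A$ and the vortices.
\end{enumerate}
The decomposition can be computed in polynomial time.
\end{prop}

\begin{prop}[\cite{FGT}]\label{prop:dom}
Fix $g$ and $r$. If a connected graph of Euler genus at most $g$ has a set of $d$ nodes such that every node is within distance $r$ of this set, then its treewidth is $O(\sqrt d)$.
\end{prop}

Indeed, by \cite{FGT} such a graph of treewidth $w$ can be contracted to a triangulated grid of side $\Omega(w)$ in which one corner is joined to the whole boundary. This graph needs $\Omega(w^2)$ balls of radius $r$ to be covered, and contraction does not increase that number.

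\section{Basic Properties}\label{sec:basic}

Let $|S|\le k$, let $T$ be the set of terminals, and put $q=2k$. A \emph{labeling} of a node set is a map into $L=\Z_q$. For a labeling $\varphi$ of a graph, let $\delta(\varphi)$ be the set of edges whose ends have different labels. If $J$ is a graph with weights $c\ge0$ and $\rho$ labels some of its nodes, put
\[
\opt(J,\rho)=\min\{c(\delta(\varphi)):\varphi\colon V(J)\to L\text{ extends }\rho\}.
\]
A labeling \emph{separates} $S$ if the two nodes of each pair get different labels. In this case $\delta(\varphi)$ is a multicut, and every multicut contains one of this form.

\begin{obs}\label{obs:basic}
\begin{enumerate}[(i)]
\item A polyhedron $\mathcal P=\mathcal P+\R^E_{\ge0}\subseteq\R^E_{\ge0}$ equals $\Mcut(G,S)$ if, for every $c\ge0$, the minimum of $c^\T x$ over $\mathcal P$ equals the minimum of $\opt(G,\rho)$ over all labelings $\rho$ of $T$ that separate $S$.
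\item If $c>0$, then the face of $\Mcut(G,S)$ minimizing $c^\T x$ is the convex hull of the incidence vectors of the minimum multicuts.
\item Subdividing an edge does not decrease $\xc(\Mcut(G,S))$, as setting one of the two new variables to $0$ recovers $\Mcut(G,S)$ as a face.
\end{enumerate}
\end{obs}

Graphs of small treewidth are handled by a standard construction, cf.\ \cite{KK}.

\begin{lem}\label{lem:tw}
If $G$ has treewidth $w$, then $\xc(\Mcut(G,S))\le nq^{2k+w+1}+|E|$.
\end{lem}
\begin{proof}
Take an optimal tree decomposition with at most $n$ bags and add $T$ to each bag. For each bag introduce a probability distribution on its labelings that separate $S$. Require that adjacent bags induce the same distribution on their intersection, and that $x_e$ is at least the probability that $e$ is cut, computed in a bag containing $e$. Such distributions are precisely the marginals of distributions on the labelings of $G$ that separate $S$. Hence the projection to $x$ is $\Mcut(G,S)$.
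\end{proof}

We also need the translation of dynamic programs into linear programs due to Martin, Rardin, and Campbell \cite{MRC}, in the following form. Let $(g_j)_{j\in I}$ be a finite family in an abelian group and let $Y$ be a finite subset of the group. A \emph{derivation} of $(\sigma,i)$ is a rooted binary tree with $i$ leaves, each carrying an index $j\in I$, such that the $g_j$ below each tree node sum to an element of $Y$, and the sum at the root is $\sigma$. Indices may be repeated. The \emph{count vector} in $\Z^I_{\ge0}$ records how often each index occurs.

\begin{lem}\label{lem:dp}
For $b\in Y$ and $N\ge1$, the convex hull of the count vectors of the derivations of $(b,N)$ has an explicit formulation of size at most $|I|+|Y|^2N^2$.
\end{lem}
\begin{proof}
Call the elements of $Y\times[N]$ states. For $g_j\in Y$, a \emph{leaf rule} produces $(g_j,1)$. A \emph{merge rule} consumes $(\sigma,i)$ and $(\sigma',i')$ and produces $(\sigma+\sigma',i+i')$, provided that all three are states. Take a non-negative variable for each rule. Require that production minus consumption is $1$ at $(b,N)$ and $0$ at every other state. Let $\mu_j$ be the variable of the leaf rule of $j$, or $0$ if there is none. Every derivation of $(b,N)$ gives a solution in which $\mu$ is its count vector.

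Conversely, take a solution and any $\theta\in\R^I$. By induction on $i$, every state $(\sigma,i)$ occurring in a rule with positive variable has a derivation. Let $v(\sigma,i)$ be the minimum of $\theta^\T\nu$ over the count vectors $\nu$ of these derivations. Multiply the equation of each such state by its $v$-value and add. The coefficient of leaf rule $j$ is at most $\theta_j$, and that of a merge rule is at most $0$. Hence $v(b,N)\le\theta^\T\mu$. Since $\theta$ was arbitrary, $\mu$ lies in the convex hull.
\end{proof}

\section{Rounding in the Presence of One Apex}\label{sec:round}

In this section we relax labelings to group-valued potentials that ignore one node~$a$. We show that a few linear equations make up for this relaxation.

Let $W$ be a finite set, let $a\in Z\subseteq W$, and let $\rho$ be a labeling of $Z$ with $\rho(a)=0$. We are given a family of subsets of $W$, called \emph{cells}, that cover $W$. Each cell contains a node other than $a$. A \emph{column} is a pair $(K,\psi)$ of a cell $K$ and a labeling $\psi$ of $K$ that agrees with $\rho$ on $K\cap Z$. A labeling $\varphi$ of $W$ extending $\rho$ defines a vector $\mu^\varphi$ by $\mu^\varphi_{K,\psi}=[\psi=\varphi|_K]$.

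A \emph{cost system} assigns to each cell $K$ a graph $J_K$ with edge weights $c\ge0$ and $V(J_K)\cap W=K$. These graphs share no edges and no nodes outside $W$. Let $J$ be their union and put $h_{K,\psi}=\opt(J_K,\psi)$. Then $\opt(J,\rho)=\min_\varphi h^\T\mu^\varphi$.

Let $\Lambda=\Z\times\Z_q$ and $M=|Z|+2$. We encode a label $\ell$ by $\gamma(\ell)=([\ell=0],\ell)\in\Lambda$. For an integer vector $\nu$ indexed by the columns and $u,v\in K$, put
\[
d_K(u,v)=\sum_\psi\nu_{K,\psi}\bigl(\gamma(\psi(v))-\gamma(\psi(u))\bigr).
\]

\begin{defi}
An integer vector $\nu\ge0$ is \emph{integrable} if there is a \emph{potential} $p\colon W\setminus\{a\}\to\Lambda$ such that
\begin{itemize}
\item $p(v)-p(u)=d_K(u,v)$ for all cells $K$ and $u,v\in K\setminus\{a\}$, and
\item $p(z)$ and $\gamma(\rho(z))$ have the same image in $\Z_M\times\Z_q$ for all $z\in Z\setminus\{a\}$.
\end{itemize}
A real vector $\mu\ge0$ is \emph{coherent} if $\sum_\psi\mu_{K,\psi}=1$ for each cell $K$ and, for each $v\in W$, the number $\pi_v=\sum_{\psi:\psi(v)\ne0}\mu_{K,\psi}$ is the same for all cells $K\ni v$.
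\end{defi}

The goal of this section is the following theorem.

\begin{thm}\label{thm:round}
If $\mu$ is coherent and is a convex combination of integrable vectors, then $h^\T\mu\ge\opt(J,\rho)$ for every cost system.
\end{thm}

We prepare the proof by two lemmata. Fix a cost system and let $Z_+=\{z\in Z:\rho(z)\ne0\}$. We assume $Z_+\neq\emptyset$, as otherwise $\opt(J,\rho)=0$.

Each edge $e=uv$ of $J$ gives two arcs. A \emph{flow} assigns values $f(u,v)=-f(v,u)\le c_e$ to the arcs such that the net inflow $\ex(v)$ vanishes for all $v\notin Z$. The \emph{residual capacity} of an arc is $r(u,v)=c_e-f(u,v)\ge0$. For disjoint node sets we write $c(U,U')$, $f(U,U')$, and $r(U,U')$ for the sums over the arcs from $U$ to $U'$. Let $r^{\rm in}(U)=r(V(J)\setminus U,U)$. Then
\begin{equation}\label{eq:cut}
c(\delta(U))=\ex(U\cap Z)+r^{\rm in}(U).
\end{equation}
For $X\subseteq Z_+$ let $\lambda(X)=\min\{c(\delta(U)):U\cap Z=X\}$. This function is submodular, and by the max-flow min-cut theorem $\lambda(X)$ is the maximum of $\ex(X)$ over all flows. Hence, for each flow, the \emph{slack} $s(X)=\lambda(X)-\ex(X)$ is non-negative and submodular.

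\begin{lem}\label{lem:flow}
There is a flow with $s(Z_+)=0$ such that $s(X)+s(Z_+\setminus X)\le|Z|\,s(X)$ for all $X\subseteq Z_+$.
\end{lem}
\begin{proof}
The vectors $(\ex(z))_{z\in Z_+}$ of the flows with $s(Z_+)=0$ form a polytope $\Pi$ of dimension less than $|Z|$. Fix $X$ and put $X'=Z_+\setminus X$. On $\Pi$, the slack $s(X)$ is a non-negative affine function, and $s(X)+s(X')$ is constant.

Among the flows with $s(X')=0$ take one that maximizes $\ex(Z_+)$. Augmenting along a path from $Z\setminus Z_+$ to $Z_+$ would increase $\ex(Z_+)$ without decreasing $\ex(X')$. So there is no such augmenting path, and this flow has $s(Z_+)=0$. Thus the constant $s(X)+s(X')$ is the maximum of $s(X)$ on $\Pi$.

At the centroid of a $d$-dimensional convex body, every non-negative affine function takes at least $1/(d+1)$ of its maximum \cite{BF}. Hence any flow corresponding to the centroid of $\Pi$ is as required.
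\end{proof}

Fix such a flow $f$ for the rest of the section.

\begin{lem}\label{lem:round}
Let $(\eta,\kappa)\colon V(J)\setminus\{a\}\to\Z\times\Z_q$ satisfy $\eta(z)\in M\Z$ and $\kappa(z)=\rho(z)$ for all $z\in Z_+$. For $j\in\Z$, let $r_j$ be the sum of $r(u,v)$ over the arcs of $J-a$ with $\eta(u)\ge j>\eta(v)$. Let $F$ be the set of edges $uv$ of $J-a$ with $\eta(u)=\eta(v)$ and $\kappa(u)\ne\kappa(v)$. Then
\[
\opt(J,\rho)\le\lambda(Z_+)+c(F)+\sum_{j\in\Z}r_j .
\]
\end{lem}
\begin{proof}
Let $\eta_1<\dots<\eta_m$ be the values of $\eta$ on $Z_+$, and let $X_i=\{z\in Z_+:\eta(z)=\eta_i\}$. Let $U_i$ attain $\lambda(X_i)$. Since $a\notin U_i$, we can split $U_i$ into the sets $U_i^+$, $U_i^0$, and $U_i^-$ on which $\eta$ is greater than, equal to, and less than $\eta_i$. Only $U_i^0$ meets $Z$.

Put $U_i'=U_i^0\cup U_i^-$. An arc entering $U_i'$ enters $U_i$ or starts in $U_i^+$. So \eqref{eq:cut} gives
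\[
c(\delta(U_i'))\le\ex(X_i)+r^{\rm in}(U_i)+r(U_i^+,U_i')\le\lambda(X_i)+r_{\eta_i+1}.
\]
Flow is conserved on $U_i^-$, so $f(U_i^0,U_i^-)\le c(U_i^-,V(J)\setminus U_i')$. Therefore
\begin{align*}
c(\delta(U_i^0))&=c(\delta(U_i'))+c(U_i^0,U_i^-)-c(U_i^-,V(J)\setminus U_i')\\
&\le c(\delta(U_i'))+r(U_i^0,U_i^-)\le\lambda(X_i)+r_{\eta_i+1}+r_{\eta_i}.
\end{align*}
Label the nodes of $\bigcup_iU_i^0$ by $\kappa$ and all other nodes by $0$. This labeling extends $\rho$, and each edge it cuts lies in $F$ or in some $\delta(U_i^0)$. Since $\sum_i\ex(X_i)=\lambda(Z_+)$, we obtain
\begin{equation}\label{eq:almost}
\opt(J,\rho)\le\lambda(Z_+)+c(F)+\sum_{i=1}^m(r_{\eta_i}+r_{\eta_i+1})+\sum_{i=1}^ms(X_i).
\end{equation}

We pay for the last sum with the remaining $r_j$. Write $X_{\le i}=X_1\cup\dots\cup X_i$ and $X_{\ge i}=X_i\cup\dots\cup X_m$. Submodularity and $s(Z_+)=0$ give $s(X_i)\le s(X_{\le i})+s(X_{\ge i})$. By Lemma~\ref{lem:flow},
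\[
\sum_{i=1}^ms(X_i)\le\sum_{i=1}^{m-1}\bigl(s(X_{\le i})+s(X_{\ge i+1})\bigr)\le|Z|\sum_{i=1}^{m-1}s(X_{\le i}).
\]
Let $U^*$ attain $\lambda(Z_+)$. Then $a\notin U^*$ and $r^{\rm in}(U^*)=0$. For $i<m$ and $\eta_i+1<j<\eta_{i+1}$, the set $U=\{v\in U^*:\eta(v)<j\}$ satisfies $U\cap Z=X_{\le i}$ and $r^{\rm in}(U)\le r_j$. Hence $s(X_{\le i})\le r_j$ by \eqref{eq:cut}. For each $i<m$ there are at least $M-2=|Z|$ such indices $j$, and none of them occurs in \eqref{eq:almost}. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
For each column $(K,\psi)$ fix an optimal extension $\xi=\xi_{K,\psi}$ of $\psi$ to $J_K$. Define the \emph{reduced cost} of an edge $e=uv$ of $J_K$ under $\xi$ as
\[
c_e[\xi(u)\ne\xi(v)]-f(u,v)\bigl([\xi(v)\ne0]-[\xi(u)\ne0]\bigr).
\]
It equals $0$ for equal labels, $c_e$ for different non-zero labels, and $r(u,v)$ if $\xi(u)=0\ne\xi(v)$. In particular, it is non-negative. Let $h'_{K,\psi}$ be its sum over $E(J_K)$, and let $\ex_K(v)$ be the net inflow at $v$ along the edges of $J_K$. As $\ex_K$ vanishes outside $K$,
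\[
h_{K,\psi}=h'_{K,\psi}+\sum_{v\in K}\ex_K(v)[\psi(v)\ne0].
\]
By coherence, $\pi_z=[z\in Z_+]$ for $z\in Z$, and therefore
\[
h^\T\mu=(h')^\T\mu+\sum_{v\in W}\pi_v\ex(v)=(h')^\T\mu+\lambda(Z_+).
\]
It thus suffices to prove $(h')^\T\nu\ge\opt(J,\rho)-\lambda(Z_+)$ for every integrable $\nu$.

Extend the potential $p=(\eta,\kappa)$ of $\nu$ to $V(J)\setminus\{a\}$ such that
\begin{equation}\label{eq:ext}
p(v)-p(u)=\sum_\psi\nu_{K,\psi}\bigl(\gamma(\xi_{K,\psi}(v))-\gamma(\xi_{K,\psi}(u))\bigr)
\end{equation}
for all cells $K$ and $u,v\in V(J_K)\setminus\{a\}$. To do so, fix $u\in K\setminus\{a\}$ and take \eqref{eq:ext} as the definition of $p(v)$ for $v\notin K$.

Consider an edge $e=uv$ of $J_K-a$, and count each labeling $\xi_{K,\psi}$ with multiplicity $\nu_{K,\psi}$. If $\eta(u)-\eta(v)=d>0$, then at least $d$ of these labelings have $\xi(u)=0\ne\xi(v)$. So $e$ contributes at least $d\cdot r(u,v)$ to $(h')^\T\nu$, which is its contribution to $\sum_jr_j$. If $e\in F$, then some labeling cuts $e$. If this labeling uses two non-zero labels on $e$, it contributes $c_e$. Otherwise $\eta(u)=\eta(v)$ forces a second labeling that has label $0$ only at the other end of $e$, and the two contribute $r(u,v)+r(v,u)=2c_e$. Hence $(h')^\T\nu\ge c(F)+\sum_jr_j$, and Lemma~\ref{lem:round} completes the proof.
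\end{proof}

\section{Formulations for Almost Embedded Graphs}\label{sec:piece}

Throughout this section, $P$ is a piece on at most $n$ nodes as in Proposition~\ref{prop:structure}. Hidden constants depend only on the excluded graph $H$. We first choose the cells.

\paragraph{The Triangulation.}
If $P_0$ contains $K_4$, then by (b) its four triangles bound faces which together form a sphere, so $P_0=K_4$. In this case $P$ has $O(1)$ nodes, and we move all of them into $A$. So we may assume that $P_0$ contains no $K_4$. We may also assume that there is a vortex: otherwise we declare one node of $P_0$ to be a vortex, using a new node on the sphere if $P_0$ is empty. Let $a$ be the major apex. If there is none, let $a$ be a new isolated apex.

After each boundary node $b_i$ insert two new boundary nodes, each with the bag consisting of $B_i$ and itself, and renumber. Draw the cycle $b_1b_2\cdots b_m$ along the boundary of the disk, and join it to a new node inside the disk, the \emph{hub} of the vortex. Then complete the embedded graph to a simple triangulation $\Theta$ of $\Sigma$ with $O(n)$ nodes, leaving alone all faces that are triangular disks already. For this, add paths until all faces are disks, and fill each non-triangular face with a ring of new nodes and a center. Put $W=V(P)\cup V(\Theta)$.

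\paragraph{The Cells.}
An \emph{anchor} is a node of a vortex, or a node of $\Theta$ within distance $2$ of a hub. There are two kinds of cells.
\begin{itemize}
\item Each face of $\Theta$ gives a \emph{face cell}, consisting of its three nodes and $a$. If the face is spanned by a hub and $b_i,b_{i+1}$ (indices taken cyclically), then the cell also contains $B_i$.
\item Each non-empty clique $K'$ of $P-A$ that consists of anchors gives a \emph{clique cell} $K'\cup A$.
\end{itemize}
Every clique of $P$ lies in a cell. Indeed, if it is contained in $A$ or contains a vortex node, then it lies in a clique cell. Otherwise it contains no apex except possibly $a$, and its other nodes form a node, an edge, or a facial triangle of $\Theta$.

The graph $P-A$ is $O(1)$-degenerate. Order its nodes such that each has $O(1)$ later neighbors, and call the first node of $K'$ the \emph{leader} of the clique cell $K'\cup A$. Each anchor is the leader of $O(1)$ cells. In particular, the number of cells is $N=O(n)$, and each cell has $O(1)$ nodes.

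\begin{thm}\label{thm:piece}
Let $Z\subseteq W$ contain $A$ and all hubs, let $|Z|=O(k)$, and let $\rho$ be a labeling of $Z$. In time $k^{O(k)}n^{O(\sqrt k)}$ one can construct a formulation of a polytope $Q$ of coherent vectors with the following property. For every cost system,
\[
\min\{h^\T\mu:\mu\in Q\}=\opt(J,\rho),
\]
and the minimum is attained at a vector of the form $\mu^\varphi$.
\end{thm}

After permuting the labels we may assume $\rho(a)=0$. We set up equations whose solutions are integrable, and then show that an optimal labeling can be assembled using only few different partial sums.

\paragraph{The Equations.}
A cell is \emph{rigid} if it contains an anchor. We \emph{link} two face cells if their faces share an edge that has an anchor as an end. We also link each clique cell to one face cell containing its leader. At each hub we choose one face cell as a \emph{base}. The faces around an anchor of $\Theta$ are connected by links, and each such anchor is joined to a hub by a path of anchors. So every rigid cell is connected to a base by links.

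By a tree-cotree decomposition, there are $O(1)$ cycles of $\Theta$ which together with the face boundaries generate all closed walks over $\Z$. Fix such cycles, a hub $o$, and for each $z\in Z\cap V(\Theta)$ a path $\Pi_z$ from $o$ to $z$ in $\Theta$. For an integer vector $\nu$ indexed by the columns, write
\[
|\nu_K|=\sum_\psi\nu_{K,\psi},\qquad m_K(v)=\sum_\psi\nu_{K,\psi}\mathbf 1_{\psi(v)}\in\Z^L,
\]
where $\mathbf 1_\ell$ is a unit vector. For an oriented path or cycle $C$ in $\Theta$, let $d(C)$ be the sum of $d_K(u,v)$ over its arcs $(u,v)$, where for each edge $K$ is a fixed one of its two faces. The \emph{local equations} are:
\begin{enumerate}[(L1)]
\item $d_K(u,v)-d_{K'}(u,v)=0$ for each edge $uv$ of $\Theta$ with faces $K,K'$;
\item $|\nu_K|-|\nu_{K'}|=0$ for each pair of linked cells $K,K'$;
\item $\sum_{i=1}^jm_{K_i}(v)-j\,m_{K_0}(v)=0$ for each anchor $v$, where $K_0,\dots,K_j$ are the cells containing $v$.
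\end{enumerate}
The \emph{global equations} are:
\begin{enumerate}[(G1)]
\item $|\nu_K|=1$ for each base $K$;
\item $d(C)=0$ for each of the fixed cycles $C$;
\item $d(\Pi_z)=\gamma(\rho(z))-\gamma(\rho(o))$ for each $z\in Z\cap V(\Theta)$. This is read in $\Lambda$ if $z$ is a hub, and in $\Z_M\times\Z_q$ otherwise.
\end{enumerate}
Every vector $\mu^\varphi$ satisfies all these equations.

\begin{lem}\label{lem:sound}
Every non-negative integer solution $\nu$ of the equations is integrable.
\end{lem}
\begin{proof}
By (L1), $d$ is a well-defined antisymmetric function on the arcs of $\Theta$ that sums to zero around each face. By (G2) it sums to zero along every closed walk. So there is $p\colon V(\Theta)\to\Lambda$ with $p(o)=\gamma(\rho(o))$ whose differences along arcs are given by $d$. By (G3), $p$ has the required values on $Z\cap V(\Theta)$, and $p=\gamma\circ\rho$ at all hubs.

By (G1) and (L2), each rigid cell $K$ uses exactly one column $(K,\psi_K)$. By (L3), all these labelings give an anchor $v$ the same label $\ell_v$. If $p(v)=\gamma(\ell_v)$ holds at an anchor $v$ of $\Theta$, then $p=\gamma\circ\psi_K$ on the three nodes of each face $K$ at $v$. Starting from the hubs, we see that this holds at all anchors of $\Theta$. Set $p(v)=\gamma(\ell_v)$ for the other anchors and $p=\gamma\circ\rho$ on $A\setminus\{a\}$. Then $p=\gamma\circ\psi_K$ on $K\setminus\{a\}$ for every rigid cell $K$. Every other cell consists of a face and $a$. Hence $p$ is a potential for $\nu$.
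\end{proof}

Write the system as a single equation $\sum_{K,\psi}\nu_{K,\psi}\,g_{K,\psi}=b$ in the product of the groups in which the individual equations are read. Call a value of a coordinate \emph{small} if it is
\begin{itemize}
\item an integer of absolute value at most $3N$, or such a multiple of a unit vector in $\Z^L$,
\item an element of $\Lambda$ whose first entry has absolute value at most $3N$, or
\item any element of $\Z_M\times\Z_q$.
\end{itemize}
Let $Y$ consist of the group elements for which all coordinates are small and at most $C_0\sqrt k$ local coordinates are non-zero, where $C_0$ is a sufficiently large constant. There are $O(N)$ local equations, and all but $O(1)$ global equations are read in $\Z_M\times\Z_q$. Thus
\begin{equation}\label{eq:Y}
|Y|\le(Mq)^{|Z|}(qN)^{O(\sqrt k)}=k^{O(k)}n^{O(\sqrt k)}.
\end{equation}
This is the purpose of the congruences: reading all of (G3) in $\Lambda$ would only give the bound $n^{O(k)}$.

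\begin{lem}\label{lem:complete}
For every cost system there is a labeling $\varphi$ with $h^\T\mu^\varphi=\opt(J,\rho)$ such that $\mu^\varphi$ is the count vector of a derivation of $(b,N)$.
\end{lem}
\begin{proof}
Among the optimal labelings of $W$ extending $\rho$, let $\varphi$ have the most nodes of label $0$. \emph{Mark} an edge of $\Theta$ if it is cut by $\varphi$ or has an anchor as an end. A \emph{region} is a component of $\Theta$ after deleting the marked edges. Each region has a single label, and each anchor of $\Theta$ is a region by itself.

\emph{Step 1: Every region is close to $Z$.}
Suppose that a region $U$ of label $\ell\ne0$ contains no anchor, has no anchor as a neighbor, and avoids $Z$. Then each cell $K$ meeting $U$ consists of $a$ and a face without anchors, and $U\cap K$ is the set of all nodes of label $\ell$ in $K$. Changing the label $\ell$ to $0$ throughout a labeling of $J_K$ cuts no new edge. So relabeling $U$ by $0$ does not increase the cost of any cell, contrary to the choice of $\varphi$.

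Thus, in the adjacency graph of the regions, each region of non-zero label meets $Z$ or is within distance $3$ of a hub. A region of label $0$ is an anchor, or is adjacent to an anchor or to a region of non-zero label. As the hubs lie in $Z$, every region is within distance $4$ of a region meeting $Z$.

\emph{Step 2: A graph of small treewidth.}
Let $R$ be the graph whose nodes are the regions and the faces of $\Theta$. Each face is adjacent to the regions it touches and to the faces with which it shares a marked edge. The graph $R$ is connected. It is a minor of the barycentric subdivision of $\Theta$, so it embeds in $\Sigma$. By Step~1, each of its nodes is within distance $9$ of one of at most $|Z|$ nodes. By Proposition~\ref{prop:dom}, $R$ has treewidth $O(\sqrt k)$.

Call the anchors and the marked edges \emph{items}. A cell \emph{holds} the anchors it contains, and a face cell also holds its marked edges. Let $\Gamma$ be the graph on the items in which two items are adjacent if some cell holds both. Adjacent items are in fact held by a common face cell, since every edge of $P-A$ lies in $\Theta$ or in a vortex bag.

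For an item $i$, let $R_i\subseteq V(R)$ consist of the faces holding $i$, together with the region $\{i\}$ if $i$ is an anchor of $\Theta$. This set is connected in $R$. For a vortex node this holds because the bags containing it correspond to consecutive faces around the hub, and because $b_j\in B_j$. Each node of $R$ lies in $O(1)$ of the sets $R_i$, and the sets of adjacent items intersect. Now take a tree decomposition of $R$ and replace each node by the items $i$ for which $R_i$ contains it. This gives a tree decomposition of $\Gamma$ of width $O(\sqrt k)$.

\emph{Step 3: The derivation.}
The items held by a cell $K$ form a clique of $\Gamma$, so they lie in a bag. Attach to this bag a leaf carrying the column $(K,\varphi|_K)$. By duplicating bags, pruning, and suppressing nodes with one child, we obtain a rooted binary tree with exactly these $N$ leaves.

Consider the sum of $g_{K,\varphi|_K}$ over the leaves below a tree node. All its coordinates are small. Call an item \emph{split} if it is held by a cell below this tree node and by a cell not below it. Split items lie in the bag of the tree node, so there are $O(\sqrt k)$ of them. A local coordinate of the sum vanishes if all or none of the cells of its equation are below the tree node. For an unmarked edge, both terms of (L1) vanish anyway. Hence a non-zero local coordinate belongs to a split marked edge, to a split anchor, or to the link of a clique cell with a split leader. Each item accounts for $O(1)$ such equations. So the sum lies in $Y$, and the tree is a derivation of $(b,N)$.
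\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:piece}]
Let $Q$ be the set of coherent vectors in the convex hull of the count vectors of the derivations of $(b,N)$. Coherence is expressed by linear equations, so Lemma~\ref{lem:dp} and \eqref{eq:Y} give the formulation. By Lemma~\ref{lem:sound} and Theorem~\ref{thm:round}, we have $h^\T\mu\ge\opt(J,\rho)$ on $Q$. By Lemma~\ref{lem:complete}, equality holds at some $\mu^\varphi\in Q$.
\end{proof}

\section{Gluing Formulations along Clique-Sums}\label{sec:glue}

Theorem~\ref{thm:piece} allows arbitrary graphs to be attached at the cells. This lets us combine the formulations of the pieces.

\begin{thm}\label{thm:upper}
Let $H$ be a fixed $2$-apex graph. Given an $H$-minor-free graph $G$ on $n$ nodes and $|S|\le k$, a formulation of $\Mcut(G,S)$ can be constructed in time $k^{O(k)}n^{O(\sqrt k)}$.
\end{thm}
\begin{proof}
Proposition~\ref{prop:structure} gives a rooted tree decomposition of $G$ whose bags are the node sets of pieces $P_t$. Each edge of $G$ inside a bag is an edge of that piece, and adjacent bags intersect in a clique of both pieces. Let $\sigma_t$ be the intersection of the bag of $t$ with that of its parent, where $\sigma_t=\emptyset$ at the root. Assign each edge to the topmost bag containing it. Let $G_t$ consist of the nodes in the bags of the subtree at $t$ and the edges assigned to these bags. Put $D_t=\sigma_t\cup(T\cap V(G_t))$. A child $u$ of $t$ is \emph{light} if $D_u=\sigma_u$, and \emph{heavy} otherwise. There are at most $2k$ heavy children.

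Apply the construction of Section~\ref{sec:piece} to $P_t$, obtaining $W_t$ and its cells. Let $Z_t$ consist of $D_t$, the apices and hubs of $P_t$, and the sets $\sigma_u$ of the heavy children. Then $|Z_t|=O(k)$, and $D_u\subseteq Z_t$ for each heavy child $u$. For each labeling $\rho$ of $Z_t$, let $Q_{t,\rho}$ be the polytope of Theorem~\ref{thm:piece} for the restriction of $\rho$ to $Z_t\cap W_t$. Choose a cell $K(e)\supseteq e$ for each edge $e$ assigned to $t$, and a cell $K(u)\supseteq\sigma_u$ for each light child $u$.

The formulation has variables $y_{t,\rho}\ge0$ and $\mu^{t,\rho}\in y_{t,\rho}Q_{t,\rho}$. The latter condition is expressed by multiplying all right-hand sides in the formulation of $Q_{t,\rho}$ by $y_{t,\rho}$. If $y_{t,\rho}=0$, then the coherence equations force $\mu^{t,\rho}=0$. At the root we require that the $y_{t,\rho}$ sum to $1$ and vanish unless $\rho$ separates $S$. For each child $u$ of $t$ and each labeling $\omega$ of $D_u$ we require
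\begin{equation}\label{eq:link}
\sum_{\rho'\supseteq\omega}y_{u,\rho'}=
\begin{cases}
\sum_{\rho\supseteq\omega}y_{t,\rho}&\text{if $u$ is heavy,}\\[2pt]
\sum_\rho\sum_{\psi\supseteq\omega}\mu^{t,\rho}_{K(u),\psi}&\text{if $u$ is light,}
\end{cases}
\end{equation}
where $\supseteq$ denotes extension of labelings. For each edge $e=vw$ assigned to $t$ we require
\begin{equation}\label{eq:edge}
x_e\ge\sum_\rho\ \sum_{\psi:\psi(v)\ne\psi(w)}\mu^{t,\rho}_{K(e),\psi}.
\end{equation}
There are polynomially many $t$, each with $k^{O(k)}$ labelings $\rho$, so the system can be constructed in the claimed time.

We verify the condition of Observation~\ref{obs:basic}(i). Fix $c\ge0$. For a cell $K$ at $t$, let $J_K$ consist of $K$, the edges $e$ with $K(e)=K$, and the graphs $G_u$ of the light children with $K(u)=K$. This is a cost system; call its cost vector $h^t$. By Theorem~\ref{thm:piece}, each labeling $\omega$ of $D_t$ satisfies
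\begin{equation}\label{eq:rec}
\opt(G_t,\omega)=\min_{\rho\supseteq\omega}\Bigl(\sum_{u\text{ heavy}}\opt(G_u,\rho|_{D_u})+\min_{\mu\in Q_{t,\rho}}(h^t)^\T\mu\Bigr).
\end{equation}
By induction from the leaves, every solution of the system satisfies
\begin{align*}
\sum_{e\in E(G_t)}c_ex_e&\ge\sum_\rho\Bigl(y_{t,\rho}\sum_{u\text{ heavy}}\opt(G_u,\rho|_{D_u})+(h^t)^\T\mu^{t,\rho}\Bigr)\\
&\ge\sum_\rho y_{t,\rho}\opt(G_t,\rho|_{D_t}).
\end{align*}
The first inequality uses \eqref{eq:link}, \eqref{eq:edge}, and the statement for the children. The second uses \eqref{eq:rec}. At the root, this shows that $c^\T x$ is at least the weight of a minimum multicut.

Conversely, start at the root with an optimal labeling $\omega$ of $T$ that separates $S$. Choose $\rho$ and $\mu^\varphi\in Q_{t,\rho}$ attaining \eqref{eq:rec}, and set $y_{t,\rho}=1$ and $\mu^{t,\rho}=\mu^\varphi$. Set the variables of all other labelings of $Z_t$ to $0$. Through \eqref{eq:link}, this selects one labeling of $D_u$ for each child $u$, and we continue there. With equality in \eqref{eq:edge}, we obtain a solution with $c^\T x=\opt(G,\omega)$.
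\end{proof}

\section{A Lower Bound for Planar Graphs}\label{sec:planar}

We now show that the exponent in Theorem~\ref{thm:upper} has the right order.

\begin{thm}\label{thm:planar}
For all $m,b\ge1$ there are a planar graph $G$ on $m^22^{O(b)}$ nodes and a set $S$ of at most $36m^2$ pairs such that $\COR(K_{mb,mb})$ is an affine image of a face of $\Mcut(G,S)$.
\end{thm}

A \emph{$\Delta$-gadget} is a graph drawn without crossings in a square, with a node at each corner and $\Delta+1$ further nodes on each side. The latter are numbered from top to bottom on the vertical sides and from left to right on the horizontal sides. A \emph{corner cut} is an edge set whose removal separates the four corners from each other. It \emph{represents} $(i,j)\in[\Delta]^2$ if the following holds after its removal. On each vertical side, the first $i$ nodes are connected to the upper corner of that side and the others to the lower corner. On each horizontal side, the first $j$ nodes are connected to the left corner and the others to the right corner. We call $i$ the \emph{row value} and $j$ the \emph{column value}.

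\begin{prop}[Marx \cite{Marx}; see \cite{CCMM} for the unweighted form]\label{prop:gadget}
For each non-empty $\Psi\subseteq[\Delta]^2$ there is a $\Delta$-gadget with $\Delta^{O(1)}$ nodes and edges such that every corner cut of minimum cardinality represents a pair in $\Psi$, and every pair in $\Psi$ is represented by such a cut.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Let $\Delta=4^b$ and identify $[\Delta]$ with $\{0,1\}^b\times\{0,1\}^b$. Take an $m\times m$ array of blocks, each consisting of $3\times3$ squares. Fill each block with gadgets for the relations
\[
\begin{array}{|c|c|c|}\hline
\Psi_*&\Psi_1&\Psi_*\\\hline
\Psi_2&\Psi_=&\\\hline
\Psi_*&&\\\hline
\end{array}
\]
leaving three squares empty. Here $\Psi_*=[\Delta]^2$, $\Psi_=$ is equality, and $\Psi_1$ and $\Psi_2$ require equal first and equal second components, respectively. Identify corners at the same position, and identify corresponding nodes on common sides of gadgets. Let $S$ consist of the six pairs of corners of each gadget. For each $\Psi_=$-gadget and each $j\in[\Delta]$, join the nodes $j$ and $j+1$ of its bottom side by a new \emph{probe edge}, drawn in the empty square below. The resulting graph is planar.

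An \emph{assignment} chooses for each gadget a pair from its relation such that horizontal neighbors have the same row value and vertical neighbors have the same column value. In an assignment, the top squares of the $i$-th row of blocks have a common row value; let $\mathbf u_i$ be its first component. The left squares of the $j$-th column of blocks have a common column value; let $\mathbf v_j$ be its second component. The relations force the $\Psi_=$-gadget of block $(i,j)$ to have the column value $(\mathbf u_i,\mathbf v_j)$. Every choice of the vectors $\mathbf u_i,\mathbf v_j\in\{0,1\}^b$ occurs in some assignment.

Give weight $m^2+1$ to the gadget edges and weight $1$ to the probe edges. Given an assignment, take in each gadget a minimum corner cut representing its pair, and in block $(i,j)$ take the probe edge $(\mathbf u_i,\mathbf v_j)$. Each node on a common side is then connected to the same corner in both gadgets, and so are the two ends of each remaining probe edge. Hence this edge set is a multicut.

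It follows that every minimum multicut restricts to a minimum corner cut in each gadget. The represented pairs form an assignment, since otherwise some node on a common side would be connected to both corners of that side. The multicut must contain the probe edge $(\mathbf u_i,\mathbf v_j)$ of block $(i,j)$, and by optimality it contains no other probe edge.

So on the vertices of the optimal face, the probe variables of block $(i,j)$ are the indicators of the value of $(\mathbf u_i,\mathbf v_j)$. Each bit of $\mathbf u_i$, each bit of $\mathbf v_j$, and each product of a bit of $\mathbf u_i$ with a bit of $\mathbf v_j$ is a sum of such indicators. This defines a linear map from the face onto $\COR(K_{mb,mb})$. Finally, subdivide all edges to make the graph simple, using Observation~\ref{obs:basic}(iii).
\end{proof}

\section{A Lower Bound for Two Apices}\label{sec:two}

Two apices can make two labels available everywhere in a planar graph. We show that a third label can be passed from face to face, across edges that carry a bit.

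\begin{thm}\label{thm:two}
For every connected planar graph $H$ there is a graph $G$ on $O(|V(H)|)$ nodes, with nodes $t_1,t_2,t_3$ and $S=\binom{\{t_1,t_2,t_3\}}2$, such that $G-\{t_1,t_2\}$ is planar and $\COR(H)$ is a linear image of a face of $\Mcut(G,S)$. The graph, the linear map, and positive integer weights $c$ whose minimum is attained exactly on this face can be computed in polynomial time.
\end{thm}
\begin{proof}
Embed $H$ in the plane. Order its faces as $F_0,F_1,\dots$ such that each $F_i$ with $i\ge1$ shares an edge $e_i$ with an earlier face. Give each edge $e$ an incident face $F(e)$, where $F(e_i)$ is that earlier face. Put a new node $z_F$ into each face $F$, and let $t_3=z_{F_0}$.

Replace each edge $e=uv$ by a path $u=p_0,p_1,\dots,p_9,v$. Join $z_{F(e)}$ to $p_1$, $p_2$, $p_4$, $p_5$, $p_7$, and $p_8$. On the other side of the path draw the edge $p_6v$ and, if $e=e_i$, join $z_{F_i}$ to $p_1,p_2,p_4,p_5$. This graph is planar. The \emph{list} of $p_j$ is $\{1,2\}$, $\{1,3\}$, or $\{2,3\}$ for $j\equiv0,1,2\pmod3$, respectively. All nodes of $H$ have the list $\{1,2\}$. Obtain $G$ by adding, for $\ell\in\{1,2\}$, a node $t_\ell$ adjacent to all nodes whose list contains $\ell$.

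In this proof we use labelings $\varphi\colon V(G)\to\{1,2,3\}$ with $\varphi(t_\ell)=\ell$. Every multicut contains some $\delta(\varphi)$. We minimize a sequence of weight functions, called \emph{stages}, lexicographically. There are four types. On the path of an edge $e$, put $t'_1=t_1$, $t'_2=t_2$, and $t'_3=z_{F(e)}$, and suppose that earlier stages force $\varphi(z_{F(e)})=3$.
\begin{enumerate}[(1)]
\item For a node $p$ with list $\{\ell,\ell'\}$, put weight $1$ on $pt'_\ell$ and $pt'_{\ell'}$. The cost is $1$ if $\varphi(p)$ is in the list, and $2$ otherwise.
\item For $p=p_j$ and $p'=p_{j+1}$ with lists $\{\ell,i\}$ and $\{\ell,i'\}$, put weight $2$ on $pp'$ and weight $1$ on $pt'_i$ and $p't'_{i'}$. For labels from the lists, the cost is $2$ if both or neither of $p,p'$ have label $\ell$, and $3$ otherwise.
\end{enumerate}
All these stages of a path attain their smaller value exactly if $(\varphi(p_0),\dots,\varphi(p_9))$ is
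\begin{equation}\label{eq:states}
(1,1,2,2,3,3,1,1,2,2)\quad\text{or}\quad(2,3,3,1,1,2,2,3,3,1).
\end{equation}
\begin{enumerate}[(1)]\setcounter{enumi}{2}
\item Put weight $1$ on $p_6v$ and $p_9v$. Given \eqref{eq:states} and $\varphi(v)\in\{1,2\}$, the cost is always~$1$.
\item If $e=e_i$, put weight $1$ on the edges from $z_{F_i}$ to $p_1,p_2,p_4,p_5$. In both cases of \eqref{eq:states}, these four nodes have the labels $1,2,3,3$ in some order. So the cost is $2$ if $\varphi(z_{F_i})=3$, and $3$ otherwise.
\end{enumerate}
Begin with the stages (1) for the nodes of $H$. Then, for $i=0,1,\dots$, treat each edge $e$ with $F(e)=F_i$ by its stages (1) to (4). When the edges of $F_i$ are treated, $e_i$ has been treated before, so $\varphi(z_{F_i})=3$ is indeed forced.

Every map $V(H)\to\{1,2\}$ has exactly one extension that satisfies \eqref{eq:states} on all paths and gives label $3$ to all $z_F$. By induction over the stages, these extensions are exactly the lexicographic minimizers. Let $c_1,\dots,c_r$ be the weight functions of the stages. Each has total weight at most $4$, so the lexicographic minimizers are the minimizers of $c=\sum_i5^{r-i}c_i$. Every edge occurs in some stage, so $c>0$ and Observation~\ref{obs:basic}(ii) applies. Since $\varphi(p_6)=\varphi(u)$, the linear map
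\[
y_u=x_{ut_1},\qquad y_{uv}=\tfrac12\,(x_{ut_1}+x_{vt_1}-x_{p_6v})
\]
sends the vertices of the optimal face onto the vertices of $\COR(H)$.
\end{proof}

\begin{cor}\label{cor:np}
\MinMcut{} with three pairs and binary encoded weights is NP-hard on $2$-apex graphs.
\end{cor}
\begin{proof}
The maximum of $\sum_uy_u-\sum_{uv}y_{uv}$ over $\COR(H)$ is the stability number of $H$, which is NP-hard to compute for connected planar graphs \cite{GJS}. Under the map above, $-2$ times this objective becomes $\theta^\T x$ for an integer vector $\theta$. The weights $(\|\theta\|_1+1)c+\theta$ are positive. A minimum multicut for them minimizes $c^\T x$ and, subject to this, $\theta^\T x$.
\end{proof}

We can now prove the two theorems of the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A minor-closed class excluding a planar graph has bounded treewidth \cite{RS}, so (i) follows from Lemma~\ref{lem:tw}.

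The upper bound in (ii) is Theorem~\ref{thm:upper}. For $k\ge36$, apply Theorem~\ref{thm:planar} with $m=\lfloor\sqrt k/6\rfloor$ and $b=\lfloor\varepsilon\log n\rfloor$ for a small absolute constant $\varepsilon>0$. For large $n$ the graph has at most $n$ nodes, and Proposition~\ref{prop:cor} gives the lower bound $1.5^{mb}=n^{\Omega(\sqrt k)}$. For $k<36$ it suffices that the dominant of a path is a pointed polyhedron of dimension $n-1$, and so has extension complexity at least $n-1$.

The lower bound in (iii) follows from Theorem~\ref{thm:two}, applied to a grid, and Proposition~\ref{prop:cor}. Graphs in a proper minor-closed class have treewidth $O(\sqrt n)$ \cite{AST}, so Lemma~\ref{lem:tw} gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
For (i), use linear programming on the formulation of Theorem~\ref{thm:upper}. Minimizing $c^\T x$ and then the coordinates $x_e$ one after another yields an optimal vertex of $\Mcut(G,S)$, that is, a minimum multicut. For separation, fix $x$ and test feasibility. If the system is infeasible, a Farkas certificate gives a violated valid inequality. Part (ii) is Corollary~\ref{cor:np}.
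\end{proof}

\section{Conclusion and Open Problems}

For a fixed number $k\ge3$ of pairs, minor-closed classes fall into three groups according to the extension complexity of the multicut dominant. The thresholds are the planar graphs and the $2$-apex graphs. Unless $\mathrm P=\mathrm{NP}$, such a class has formulations of polynomial size exactly if weighted \MinMcut{} is solvable on it in polynomial time.

Our formulations allow separation over all facets, including those of \cite{CJN}, but they do not list them. Is there an explicit description of the facets for planar graphs and three pairs? For the class of all graphs, Theorem~\ref{thm:main} gives only a lower bound. Is the extension complexity for three pairs $2^{\Omega(n)}$ there? Finally, we do not know whether the factor $k^{O(k)}$ in Theorem~\ref{thm:upper} can be lowered to $2^{O(k)}$.

\end{document}
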